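# Minimax Rates for Reinforcement Learning with Operator World Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional mean embeddings make it possible to run Policy Mirror Descent (PMD) on a learned model of the environment. For Sobolev features and a source condition of order $\beta$, Novelli, Pratticò, Pontil and Ciliberto state the rate $O(1/T+n^{-\alpha})$ after $T$ iterations on $n$ samples, with $\alpha<\beta/(1+2\beta)$. We determine the optimal exponent for every fully supported sampling distribution. If $s$ is the Sobolev order and $\mu\le 1$ is the embedding index of the distribution, this exponent is
$$\frac{1+2\beta-\mu}{\max\{2+4\beta,\ \mu(2s-1)\}}.$$
A multilevel variant of their algorithm attains it, with an optimization error that decays geometrically in $T$. In the first regime it exceeds every exponent in the earlier range. The second regime is caused by the kinks of the optimal value function, and shows that in high dimension the earlier rate can fail, uniformly over the model class, for every algorithm.

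## 1 Introduction

Policy Mirror Descent converges to an optimal policy when action-value functions are available, and tolerates uniformly small errors in them [2]. In Reinforcement Learning (RL) these functions must be learned. One approach is to estimate the transfer operator of the Markov Decision Process (MDP) by a Conditional Mean Embedding (CME) [3]. Novelli et al. [1] combine such a *world model* with PMD in an algorithm called POWR. They assume only that the transfer operator sends Sobolev functions to somewhat smoother functions.

This assumption leaves a difficulty. The optimal value function is a maximum over actions, so it typically has a kink where the best action changes. It then lies outside every Sobolev space of order $s\ge 3/2$, and the assumption does not apply to it. The bound of [3] leaves the corresponding approximation error as an unevaluated term. Sharp results in kernel-based RL avoid the issue by assuming transition densities whose sections lie in a ball of a reproducing kernel Hilbert space (RKHS). The operator then smooths *every bounded* function. This is the setting of the sample complexity bounds in [4, 5], of the policy optimization analysis in [6], and of the recent minimax regret theorem of Hu and Simchi-Levi [7]. These results do not cover the model of [1], in which densities need not exist.

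In this work we find the minimax rate for that model. We write the value function as a sum of increments between soft maxima at decreasing temperatures. The increments become smaller and rougher, and the world model is applied to each with its own regularization. A composition inequality for the soft maximum measures their roughness, and a lower bound shows that the resulting rate is unavoidable.

Several ingredients have earlier origins. Estimating increments of value iterates is the recursive variance reduction of [8], and annealed soft value iteration is studied in [9]. Level-dependent regularization appears in operator learning [10]. Undersmoothing ridge regression to obtain optimal uniform error is analyzed in [11]. The threshold $3/2$, the power $s-1/2$, and the use of the $p$-variation of a derivative come from the theory of scalar composition operators [12, 13, 14]. We prove the vector-valued inequality that we need.

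**Contributions.** We provide: *i)* a Sobolev estimate for soft maxima at low temperature; *ii)* a multilevel version of POWR whose iterates have controlled regularity; *iii)* a convergence theorem, geometric in $T$, with no assumption on value functions or on the norm of the learned operator; *iv)* a lower bound for all algorithms that identifies the minimax exponent for every fully supported sampling distribution.

## 2 Problem Formulation and Policy Mirror Descent

Let $\mathcal X\subset\mathbb R^d$ be the closure of a bounded Lipschitz domain, let $\mathcal A$ be a finite set of at least two actions, and put $\Omega=\mathcal X\times\mathcal A$. An MDP consists of a transition kernel $\tau$ and a reward $r:\Omega\to[0,1]$. The discount $\gamma\in(0,1)$ is fixed. For a policy $\pi$, define
$$(\mathsf Tf)(z)=\int f(x')\,\tau(dx'|z),\qquad (\mathsf P_\pi g)(x)=\sum_a\pi(a|x)g(x,a).$$
Then $q_\pi=(\mathsf{Id}-\gamma\mathsf T\mathsf P_\pi)^{-1}r$ and $v_\pi=\mathsf P_\pi q_\pi$. The return from a starting distribution $\nu$ is $J(\pi)=\int v_\pi\,d\nu$.

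The optimal action-value function $q_*$ is the fixed point of the $\gamma$-contraction $q\mapsto r+\gamma\mathsf T\max_aq(\cdot,a)$. An optimal policy $\pi_*$ has value $v_*=\max_aq_*(\cdot,a)$. Subtracting the Bellman equations gives
$$v_*-v_\pi=\sum_{j\ge0}(\gamma\mathsf P_\pi\mathsf T)^j\,(v_*-\mathsf P_\pi q_*),\tag{1}$$
in which every term is nonnegative.

The learner receives $n$ independent triples $(z_i,x_i',r(z_i))$, with $z_i\sim\rho$ and $x_i'\sim\tau(\cdot|z_i)$. The distribution $\rho$ has full support on $\Omega$.

**The Source Condition.** Let $\mathcal H=H^s(\mathcal X)$, $s>d/2$, with any equivalent Hilbert norm. Let $\mathcal G=\mathcal H^{\mathcal A}$, an RKHS on $\Omega$ with feature map $\psi$. The covariance $C_\rho=\int\psi\otimes\psi\,d\rho$ is injective because $\rho$ has full support. For $\beta>0$ write
$$\|g\|_\beta=\|C_\rho^{-\beta}g\|_{\mathcal G},\qquad b=1+2\beta .$$

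**Assumption 1 (Source Condition).** $\|r\|_\beta\le B$, and $\|\mathsf Tf\|_\beta\le B\|f\|_{\mathcal H}$ for all $f\in\mathcal H$.

Let $\mathcal M_B$ denote the class of these MDPs. Assumption 2 of [1] requires $C_\rho^{-\beta}\mathsf T$ to be Hilbert–Schmidt on $\mathcal H\otimes\mathcal H$, where $f\otimes f'$ represents the function $ff'$. Testing on $f\otimes\mathbf 1$ shows that it implies Assumption 1 for some $B$.

**PMD with a World Model.** With the Kullback–Leibler divergence, a PMD step with critic $\hat q_t$ and step size $\eta_t$ is
$$\pi_{t+1}(a|x)\propto\pi_t(a|x)\,e^{\eta_t\hat q_t(x,a)}.\tag{2}$$
POWR uses a constant step size and the critic $(\mathsf{Id}-\gamma\mathsf T_n\mathsf P_{\pi_t})^{-1}r_n$, where $\mathsf T_n$ and $r_n$ are ridge estimates. We recall its guarantee for comparison only.

**Theorem 1 (as stated in [1, Thm. 9], informal).** *Under the Hilbert–Schmidt source condition, with probability at least $1-4e^{-\delta}$, POWR satisfies $J(\pi_*)-J(\pi_T)\le O(1/T+\delta^2n^{-\alpha})$ for some $\alpha\in\big(\frac{\beta}{2+2\beta},\frac{\beta}{1+2\beta}\big)$.*

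Its proof passes through [1, Lemma 8], which assumes $\gamma\|\mathsf T_n\|<1$ and bounds $\|(\mathsf T-\mathsf T_n)v\|_\infty$ by $\|\mathsf T-\mathsf T_n\|_{\rm HS}\|v\|_\infty$. Cauchy–Schwarz gives this bound only with the Sobolev norm of $v$, which can diverge as the policies improve. Section 5 shows that the distinction affects the rate.

## 3 Operator World Models across Scales

This section quantifies the coverage provided by $\rho$, the cost of applying the world model to one function, and the roughness of a soft maximum.

**Coverage.** Let $(\sigma_i,e_i)$ be the eigenpairs of $C_\rho$, with $(e_i)$ orthonormal in $L^2(\rho)$. Then $(\sqrt{\sigma_i}e_i)$ is an orthonormal basis of $\mathcal G$. Define
$$\mathcal E(\lambda)=\max_{z}\sum_{\sigma_i\ge\lambda}e_i(z)^2,\qquad \mathcal N(\lambda)=\sup_z\sum_i\frac{\sigma_i}{\sigma_i+\lambda}e_i(z)^2 .$$
Call $\mu\in(0,1]$ *admissible* if $\mathcal E(\lambda)\le A\lambda^{-\mu}$ for some $A$ and all $\lambda>0$. This is a weak form of the embedding condition of [15]. The *embedding index* $\mu_\rho$ is the infimum of the admissible exponents.

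The symbol $\lesssim$ hides constants depending only on $\mathcal X,\mathcal H,|\mathcal A|,\gamma,\beta,B,\mu,A$. In Proposition 2(iii) and in the lower bounds, they may also depend on $\rho$.

**Proposition 2.**

1. *The exponent $\mu=1$ is always admissible, and $d/(2s)\le\mu_\rho\le1$.*
2. *If $\mu$ is admissible, then $\mathcal N(\lambda)\lesssim\lambda^{-\mu}$.*
3. *If each $\rho(\cdot,a)$ dominates a positive multiple of Lebesgue measure on $\mathcal X$, then $d/(2s)$ is admissible and $\mathcal E(\lambda)\asymp\lambda^{-d/(2s)}$ as $\lambda\to0$.*

We refer to these parts as (i)–(iii) and prove them in Appendix B.1. By (i), fixing an admissible $\mu$ adds no hypothesis.

**Applying the World Model.** Given $n$ labelled points $(z_i,y_i)$ and $\lambda>0$, set
$$(\tilde\psi,\tilde\lambda)=\begin{cases}(\psi,\lambda)&\beta\le1/2,\\ (C_\rho^{\beta}\psi,\lambda^b)&\beta>1/2,\end{cases}\qquad \tilde C_n=\frac1n\sum_i\tilde\psi(z_i)\otimes\tilde\psi(z_i),$$
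and
$$\hat f(z)=\frac1n\sum_iy_i\,\big\langle\tilde\psi(z),(\tilde C_n+\tilde\lambda)^{-1}\tilde\psi(z_i)\big\rangle .\tag{3}$$
For $\beta\le1/2$ and $y_i=v(x_i')$, this is the CME estimate $\mathsf T_nv$ of [1], and it needs no knowledge of $\rho$. The learning rates [15, 16] invoked in [1] are stated for this same range of $\beta$. For $\beta>1/2$ we avoid the saturation of ridge regression by using features that depend on $\rho$.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $(z_i,y_i)_{i\le n}$ be i.i.d., with $z_i\sim\rho$, $|y_i|\le Y$, $\mathbb E[y_i|z_i]=f(z_i)$ and $\|f\|_\beta<\infty$. Let $N\ge\max\{1,2\mathcal N(\lambda)\}$, $\iota\ge1$ and $n\ge c_0N\iota$. For any finite $\mathcal Z\subset\Omega$, with probability at least $1-(n+2|\mathcal Z|)e^{-\iota}$,*
$$\max_{z\in\mathcal Z}|\hat f(z)-f(z)|\le2\sqrt N\Big(\lambda^{b/2}\|f\|_\beta+Y\sqrt{\iota/n}\Big).$$

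The proof is in Appendix B.2. For $f=\mathsf Tv$, the bias scales with $\|v\|_{\mathcal H}$ and the noise with $\|v\|_\infty$. The best $\lambda$ therefore depends on the ratio of these two norms.

**Soft Maxima in Sobolev Spaces.** For $y\in\mathbb R^{\mathcal A}$ let $\Phi(y)=\log\big(|\mathcal A|^{-1}\sum_ae^{y_a}\big)$. For $q\in\mathcal G$, the function $x\mapsto h\Phi(q(x,\cdot)/h)$ is the soft maximum of $q$ at temperature $h$. Put
$$m=\begin{cases}s-1/2&s>3/2,\\ 1+\beta&s\le3/2.\end{cases}$$
In both cases $m>1$.

**Proposition 4.** *There exist $p\ge2$ with $\theta:=2m/(bp)<1$, and a norm $\|\cdot\|_\star$ on $\mathcal G$, such that for all $q\in\mathcal G$ and $0<h\le1$,*
$$\|q\|_\star\lesssim\|q\|_\infty^{1-2/p}\|q\|_{\mathcal G}^{2/p},\tag{4}$$
$$\|h\Phi(q/h)\|_{\mathcal H}\lesssim\|q\|_{\mathcal G}+h^{1-m}(1+\|q\|_\star)^m.\tag{5}$$

We prove this in Appendix A. The diverging factor $h^{1-m}$ multiplies only the intermediate norm $\|q\|_\star$. That norm will stay bounded along our iterations, even when $\|q\|_{\mathcal G}$ does not.

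## 4 Proposed Algorithm: Multilevel POWR

The algorithm lowers the temperature geometrically. At each level it uses a fresh part of the dataset to estimate the action of $\mathsf T$ on the latest change in the soft value function.

**Choice of the Parameters.** Fix an admissible $\mu$ and a confidence parameter $\delta>0$. Set
$$\zeta=\frac{1+\gamma}2,\qquad h_t=\zeta^t,\qquad \alpha_0=\frac{b-\mu}{2b},\qquad \kappa=\frac{m\mu}{b}.$$
Choose a finite $\mathcal Z\subset\Omega$ such that every $z\in\Omega$ has some $z'\in\mathcal Z$ with $\|\psi(z)-\psi(z')\|_{\mathcal G}\le n^{-1/\mu}$. Sobolev embedding makes $\psi$ Hölder continuous, so we can take $\log|\mathcal Z|\lesssim\log n$. Put $\iota=\delta+\log(3n^2|\mathcal Z|)$.

Two constants $K_1,K_2\ge1$, independent of $n,T,\delta$, are fixed in Appendix B.4. Let $T_n$ be the largest integer with $\zeta^{\kappa T_n}\ge K_2(\iota/n)^{\alpha_0}$. If $T_n<1$ or $n<4T_n^2$, return the uniform policy. Otherwise, given an iteration budget $T$, let $S=\min\{T,T_n\}$, and for $0\le t<S$ set
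$$j_t=\min\{t+1,S-t\},\quad n_t=\Big\lfloor\frac n{4j_t^2}\Big\rfloor,\quad \lambda_t=\Big(\frac{h_t^{2m}\iota}{n_t}\Big)^{1/b},\quad u_t=\Big(\frac\iota{n_t}\Big)^{\alpha_0}h_t^{-\kappa}.$$
Since $\sum_tn_t\le\pi^2n/12<n$, the dataset contains disjoint batches of these sizes.

> **Algorithm 1: Multilevel POWR**
>
> Start from $q_0=0$ and $v_0=0$. For $t=0,\dots,S-1$:
>
> 1. Label batch $t$ by $y_i=r(z_i)$ if $t=0$, and by $y_i=\gamma(v_t-v_{t-1})(x_i')$ otherwise.
> 2. Compute $\hat f_t$ from this batch by (3), with parameter $\lambda_t$.
> 3. Let $g_t$ minimize $\|g\|_{\mathcal G}$ subject to $\max_{z\in\mathcal Z}|g(z)-\hat f_t(z)|\le K_1h_tu_t$.
> 4. Set $q_{t+1}=q_t+g_t$ and $v_{t+1}=h_{t+1}\Phi(q_{t+1}/h_{t+1})$.
>
> Return $\hat\pi=\pi_S$, where $\pi_t(\cdot|x)=\operatorname{softmax}(q_t(x,\cdot)/h_t)$.

This is an incremental form of annealed soft value iteration. Its policies also follow the PMD rule (2), with $\eta_t=(1-\zeta)/h_{t+1}$ and the extrapolated critic $\hat q_t=q_t+g_t/(1-\zeta)$.

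Step 3 is included because a ridge estimate tuned for uniform error can have a large Sobolev norm. The step is always feasible, since $\mathcal G$ interpolates finite data. By the representer theorem it is a convex quadratic program in $|\mathcal Z|$ variables. The whole procedure uses $O(\log n)$ ridge regressions and quadratic programs, each of size polynomial in $n$.

## 5 Theoretical Analysis

We first control the regularity of the iterates, then derive the convergence rate, and finally show that it is optimal. The regression functions in Algorithm 1 are
$$f_0=r,\qquad f_t=\gamma\mathsf T(v_t-v_{t-1})\quad(t\ge1).$$

**The Iterates Remain Regular.** Each soft maximum loses smoothness and each application of $\mathsf T$ restores some. The next result shows that the losses do not accumulate.

**Lemma 5.** *Under Assumption 1 there are constants $1\le D,L\lesssim1$ with the following property. Suppose that*
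$$\|g_i-f_i\|_\infty\le h_i\quad\text{and}\quad\|g_i\|_{\mathcal G}\le\|f_i\|_{\mathcal G}\qquad\text{for all }i<t.\tag{6}$$
*Then the labels at level $t$ are bounded in absolute value by $Dh_t$, and*
$$\|f_t\|_\beta\le Lh_t^{1-m},\qquad\|f_t\|_{\mathcal G}\lesssim h_t^{1-m/b}.$$

The proof, in Appendix B.3, needs no smallness condition on $B$ or $\gamma$.

**Multilevel POWR Converges.** Define
$$\alpha(\mu)=\frac{1+2\beta-\mu}{\max\{2+4\beta,\ \mu(2s-1)\}}=\frac{\alpha_0}{\max\{1,\kappa\}} .\tag{7}$$

**Theorem 6.** *Let Assumption 1 hold and let $\mu$ be admissible. For all $n\ge2$, $T\ge1$ and $\delta>0$, with probability at least $1-e^{-\delta}$, the output of Algorithm 1 satisfies, simultaneously for all starting distributions,*
$$J(\pi_*)-J(\hat\pi)\le\|v_*-v_{\hat\pi}\|_\infty\lesssim\Big(\frac{1+\gamma}2\Big)^T+\Big(\frac{\delta+\log n}{n}\Big)^{\alpha(\mu)}.$$
*In the boundary case $\mu(2s-1)=2+4\beta$, the last term is multiplied by $\log^2n$.*

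The proof is in Appendix B.4. Up to logarithms and batch sizes, level $t$ contributes an error $n^{-\alpha_0}h_t^{1-\kappa}$. The first levels dominate when $\kappa<1$. When $\kappa>1$ the dominant levels are the last ones, which resolve the kinks.

**The Rate is Optimal.** Consider the minimax risk
$$\mathfrak R_n=\sup_\nu\ \inf_{\hat\pi}\ \sup_{(\tau,r)\in\mathcal M_B}\mathbb E\big[J(\pi_*)-J(\hat\pi)\big].$$
The infimum ranges over all algorithms, including those that know $\rho$ and $\nu$. Since $\mathsf T\mathbf 1=\mathbf 1$, the class $\mathcal M_B$ is empty unless $\|\mathbf 1\|_\beta<\infty$.

**Theorem 7.** *Suppose $\|\mathbf 1\|_\beta<\infty$. There is $B_0$ such that, for all $B\ge B_0$ and $\mu\in(0,1]$,*
$$\liminf_{\lambda\to0}\lambda^\mu\mathcal E(\lambda)>0\quad\Longrightarrow\quad\liminf_{n\to\infty}n^{\alpha(\mu)}\mathfrak R_n>0 .$$
*The same implication holds with $\limsup$ on both sides. The MDPs in the proof also satisfy the Hilbert–Schmidt condition of [1], with norms bounded independently of $n$.*

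The proof, in Appendix C, uses two MDPs that distribute the next state differently within a strip around a decision boundary. When the strip is thin, smooth functions barely register the difference, but the optimal value function does.

**Corollary 8 (Minimax Exponent).** *For every fully supported $\rho$ with $\|\mathbf 1\|_\beta<\infty$, and every $B\ge B_0$,*
$$\sup\{\alpha:\ \mathfrak R_n=O(n^{-\alpha})\}=\alpha(\mu_\rho).$$
*Under the hypothesis of Proposition 2(iii), for all large $n$ and $\alpha=\alpha(d/2s)$,*
$$n^{-\alpha}\lesssim\mathfrak R_n\lesssim(\log n/n)^{\alpha},$$
*with an extra factor $\log^2n$ on the right in the boundary case.*

**Comparison with Theorem 1.** If $\mu(2s-1)\le2+4\beta$, then
$$\alpha(\mu)=\frac{\beta}{1+2\beta}+\frac{1-\mu}{2+4\beta}.$$
This is strictly larger than every exponent in Theorem 1. The condition holds for every $\rho$ when $s\le3/2+2\beta$. Under Proposition 2(iii), it holds for every $s$ when $d\le2+4\beta$. In addition, $1/T$ is replaced by a geometric term and $\delta^2$ by $\delta^{\alpha(\mu)}$.

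Outside this regime, Corollary 8 shows that no exponent above $\alpha(\mu_\rho)$ can hold uniformly over the class.

For examples, take $\mathcal X=[0,1]^d$, uniform $\rho$, $\beta=1/2$, and the usual Sobolev inner product of integer order $s$. The constant function is then an eigenfunction of $C_\rho$, so Corollary 8 applies.

| $(d,s)$ | Exponent stated in Theorem 1 | Minimax exponent |
|---|---|---|
| $(2,2)$ | between $1/6$ and $1/4$ | $3/8$ |
| $(4,3)$ | between $1/6$ and $1/4$ | $1/3$ |
| $(9,5)$ | between $1/6$ and $1/4$ | $11/81<1/6$ |

In the last row, Theorem 1 cannot hold with a constant that is uniform over MDPs with bounded source norms. If it did, taking $T=n$ and integrating its tail bound would give expected loss $O(n^{-1/6})$ on the MDPs of Theorem 7.

## 6 Conclusions and Future Work

We determined the minimax exponent for policy optimization with Sobolev operator world models under a source condition, and gave a multilevel algorithm that attains it. The problem is governed either by pointwise regression or by the kinks of the optimal value function, according to whether $\mu(2s-1)$ is below or above $2+4\beta$.

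Several questions remain. Our upper bound concerns a modification of POWR, and we do not determine the exact rate of the original algorithm. The tuning uses $\beta,B,\mu,A$. For $\beta>1/2$ it also uses $\rho$; without that knowledge the method can be run with $\beta=1/2$. We have not optimized the logarithms or the dependence on $1-\gamma$. Finally, the lower bound starts from a single state, and faster rates may be possible when occupancy measures have bounded density with respect to $\rho$.

# Appendix

- Appendix A proves the Sobolev estimate for soft maxima.
- Appendix B proves the statistical lemmas and the convergence theorem.
- Appendix C proves the lower bound and identifies the minimax exponent.

## A Sobolev Estimates for the Soft Maximum

### A.1 Auxiliary Results

In this appendix $t$ is a real step size, and $\mathbb R^{\mathcal A}$ carries the maximum norm. For this norm $\Phi$ is $1$-Lipschitz, and $\Phi(0)=0$.

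Let $k=\max\{2,\lfloor s\rfloor+1\}$. Write $\Delta^k_{t,i}$ for the $k$-th forward difference with step $t$ in coordinate $i$, omitting $i$ in dimension one. For $p\ge2$ and functions on $\mathbb R^d$, define
$$N_p(g)=\|g\|_{L^p}^p+\sum_{i=1}^d\int_0^1\|\Delta_{t,i}^kg\|_{L^p}^p\,\frac{dt}{t^{1+2s}} .$$
For functions on $\mathbb R$, let $o_j(f;x,t)$ be the uniform distance on $[x,x+kt]$ from $f$ to the polynomials of degree less than $j$. For an interval $I$, let
$$[f]^p_{s',p,I}=\iint_{I\times I}\frac{|f(x)-f(y)|^p}{|x-y|^{1+s'p}}\,dx\,dy .$$
We use the following published facts.

- **(F1)** There is a linear extension operator $\mathsf E$ from $\mathcal X$ to $\mathbb R^d$ that is bounded on $L^2$, $L^\infty$ and $H^s$ ([17, Ch. VI] and interpolation).
- **(F2)** For any $0<s<k$, $N_p^{1/p}$ is an equivalent norm on the Besov space $B^{2s/p}_{p,p}(\mathbb R^d)$. In particular $N_2\asymp\|\cdot\|_{H^s}^2$. On $\mathbb R$, for $0<s'<1$, one has $[f']_{s',p,\mathbb R}\lesssim\|f'\|_{B^{s'}_{p,p}}\lesssim\|f\|_{B^{s'+1}_{p,p}}$ [18, §§2.3.8, 2.5.12–13].
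- **(F3)** If $1/p<s'<j$, then $\int_0^1\int_{\mathbb R}o_j(f;x,t)^p\,t^{-1-s'p}\,dx\,dt\lesssim\|f\|^p_{B^{s'}_{p,p}}$ [19, §3.5.1].
- **(F4)** If $1/p<s'<1$ and $f$ is continuous on $I=[x,y]$, then $|f(x)-f(y)|^p\lesssim|I|^{s'p-1}[f]^p_{s',p,I}$. This is the scale-invariant form of [20, Thm. 8.2].
- **(F5)** If $F(0)=0$ and $F$ is a primitive of a function of bounded variation, then $\|F\circ f\|_{H^{s'}}\lesssim\|f\|_{H^{s'}}$ on $\mathbb R^d$ for $0<s'<3/2$ [12].

### A.2 Two Estimates in Dimension One

Fix $g\in C^1(\mathbb R;\mathbb R^{\mathcal A})$, a point $x$, and $t>0$. Let $I=[x,x+kt]$, let $\Lambda$ be the tangent line to $g$ at $x$, and put $R=\sup_I|g-\Lambda|$ and $o_j=o_j(g;x,t)$. Thus $o_k\le\dots\le o_2\le R$.

For any vector or vector-valued function, write $g_{aa'}=g_a-g_{a'}$. Define
$$U_{aa'}=t|g_{aa'}'(x)|,\qquad W_{aa'}=U_{aa'}\exp\Big(-\frac{|g_{aa'}(x)|}{k(1+U_{aa'})}\Big),\qquad\chi(u)=\min\{u^2,u^{2k}\}.$$

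**Lemma A.1.** *For $2\le p\le2k$ and $p_j=\min\{2k/j,p\}$,*
$$|\Delta_t^k(\Phi\circ g)(x)|^2\lesssim\sum_{j=2}^ko_j^{p_j}+R^p+\sum_{a,a'}\chi(W_{aa'}).$$

*Proof.* Let $W=\max W_{aa'}$. On $I$ we have
$$|\Lambda_{aa'}|\ge(|g_{aa'}(x)|-kU_{aa'})_+\ge\frac{|g_{aa'}(x)|}{1+U_{aa'}}-k.\tag{A.1}$$
If $\pi=\operatorname{softmax}(y)$, then $\pi_a\pi_{a'}\le e^{-|y_{aa'}|}$. Moreover, $D^l\Phi(y)[w^1,\dots,w^l]$ is the joint cumulant of $w^1_a,\dots,w^l_a$ under $a\sim\pi$.

*A general bound.* The second cumulant is a variance, so
$$0\le(\Phi\circ\Lambda)''\le\sum_{a,a'}e^{-|\Lambda_{aa'}|}|\Lambda'_{aa'}|^2.$$
The integral of $e^{-|y|}$ over an interval is at most twice its supremum there. A change of variables and (A.1) give
$$|\Delta^k_t(\Phi\circ\Lambda)(x)|\lesssim t\int_I(\Phi\circ\Lambda)''\le2\sum_{a,a'}U_{aa'}\sup_Ie^{-|\Lambda_{aa'}|}\lesssim W.$$
Since $\Phi$ is Lipschitz,
$$|\Delta^k_t(\Phi\circ g)(x)|\lesssim R+W.\tag{A.2}$$

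*A bound when $R\le1$.* Let $P$ be a best approximation to $g$ on $I$ of degree less than $k$. Then $|P-\Lambda|\le2R$ on $I$. Also, $P$ is within $2o_j$ of a polynomial of degree less than $j$. Markov's inequality for polynomials yields, on $I$,
$$t|P'-\Lambda'|\lesssim R,\qquad t^j|P^{(j)}|\lesssim o_j\quad(2\le j<k).$$
Since $P^{(k)}=0$, the chain rule writes $(\Phi\circ P)^{(k)}$ as a sum of terms $D^l\Phi(P)[P^{(j_1)},\dots,P^{(j_l)}]$ with $l\ge2$ and $\sum_i j_i=k$.

A cumulant of order $l\ge2$ is a linear combination of products of centered mixed moments. Let bars denote centering under $\pi$. The inequalities of Hölder, weighted AM–GM and Jensen give, in turn,
$$|D^l\Phi(y)[w^1,\dots,w^l]|\lesssim\prod_i\big(\mathbb E_\pi|\bar w^i|^{k/j_i}\big)^{j_i/k}\le\sum_i\mathbb E_\pi|\bar w^i|^{k/j_i}\le\sum_i\sum_{a,a'}\pi_a\pi_{a'}|w^i_{aa'}|^{k/j_i}.$$
Consequently, on $I$,
$$t^k|(\Phi\circ P)^{(k)}|\lesssim\sum_{j=1}^{k-1}\sum_{a,a'}e^{-|P_{aa'}|}\,|t^jP^{(j)}_{aa'}|^{k/j}\lesssim\sum_{j=2}^{k-1}o_j^{k/j}+R^k+W^k.$$
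For $j=1$ we used $|P_{aa'}-\Lambda_{aa'}|\le4$ and (A.1). Replacing $P$ by $g$ changes the $k$-th difference by at most $2^ko_k$. Hence
$$|\Delta^k_t(\Phi\circ g)(x)|\lesssim\sum_{j=2}^ko_j^{k/j}+R^k+W^k.\tag{A.3}$$

If $\max\{R,W\}>1$, square (A.2) to get a bound by a multiple of $\chi(R)+\chi(W)$. Otherwise square (A.3) and use $o_j\le1$. In both cases $\chi(R)\le R^p$ completes the proof. ∎

**Lemma A.2.** *Let $s<p<2s-1$ and $s'=2s/p-1$. For bounded $f\in C^1(\mathbb R)$ and integrable $\omega\ge0$,*
$$\int|f'|^{2s}\,\omega(f)\,dx\lesssim\|\omega\|_{L^1}\,\|f\|_\infty^{2s-1-p}\,[f']^p_{s',p,\mathbb R}.$$

*Proof.* Note that $1/p<s'<1$. By the area formula, the left side equals
$$\int\omega(y)\sum_{x:f(x)=y}|f'(x)|^{2s-1}\,dy.$$
Fix $y$. For each $x$ with $f(x)=y$ and $c=|f'(x)|>0$, let $I_x$ run from $x$ to the first later point where $|f'|=c/2$. Such a point exists because $f$ is bounded, and $|I_x|\le4\|f\|_\infty/c$. The function $f$ is strictly monotone on $I_x$, so these intervals are pairwise disjoint.

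Applying (F4) to $f'$ gives $c^p\lesssim|I_x|^{2s-1-p}[f']^p_{s',p,I_x}$. Therefore
$$c^{2s-1}\lesssim\|f\|_\infty^{2s-1-p}[f']^p_{s',p,I_x}.$$
Sum over $x$ and integrate over $y$. ∎

### A.3 Proof of Proposition 4

If $s>3/2$, choose $p$ with $\max\{2,s,(2s-1)/b\}<p<2s-1$. If $s\le3/2$, choose $p=2$. In both cases $\theta<1$. Define
$$\|q\|_\star=\|\mathsf Eq\|_\infty+N_p(\mathsf Eq)^{1/p}.$$
The inequality $N_p(g)\le(2^k\|g\|_\infty)^{p-2}N_2(g)$, together with (F1), (F2) and $\|q\|_\infty\lesssim\|q\|_{\mathcal G}$, proves (4).

**The case $s>3/2$.** We claim that, for $g\in H^s(\mathbb R^d;\mathbb R^{\mathcal A})$,
$$N_2(\Phi\circ g)\lesssim N_2(g)+(1+\|g\|_\infty)^{2s-1-p}N_p(g).\tag{A.4}$$
Since $2m=2s-1$, taking $g=\mathsf Eq/h$ then proves (5).

By Fubini's theorem along coordinate lines, it suffices to prove (A.4) for $d=1$. In that case $g$ is bounded and $C^1$. We have $\|\Phi\circ g\|_{L^2}\le\|g\|_{L^2}$. It remains to integrate the three terms of Lemma A.1 against $t^{-1-2s}\,dx\,dt$ on $\mathbb R\times(0,1)$.

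For the first term, $2\le p_j\le p$ and $1/p_j<2s/p_j<j$, because $k>s$ and $p>s$. By (F3) and (F2), the integral of $o_j^{p_j}$ is $\lesssim N_{p_j}(g)\le N_2(g)+N_p(g)$.

For the second term, $R\le2kt\,o_1(g';x,t)$. Apply (F3) to $g'$ with $s'=2s/p-1$, and then (F2). The integral of $R^p$ is $\lesssim N_p(g)$.

For the third term, put $f=g_{aa'}$. Use $\chi(cu)\le c^2\chi(u)$ for $0\le c\le1$, and substitute $u=t|f'(x)|$. This gives
$$\int_0^1\chi(W_{aa'})\frac{dt}{t^{1+2s}}\le|f'(x)|^{2s}\omega(f(x)),\qquad\omega(y)=\int_0^\infty\chi(u)\,e^{-\frac{2|y|}{k(1+u)}}\frac{du}{u^{1+2s}} .$$
The integral
$$\|\omega\|_{L^1}=k\int_0^\infty\chi(u)(1+u)u^{-1-2s}\,du$$
converges at $0$ because $k>s$, and at infinity because $s>3/2$. By Lemma A.2 and (F2), the third term contributes $\lesssim\|g\|_\infty^{2s-1-p}N_p(g)$. This proves (A.4).

**The case $s\le3/2$.** Here $k=2$ and $\|q\|_\star\asymp\|q\|_{\mathcal G}$. It suffices to show $\|\Phi\circ g\|_{H^s}\lesssim M^m$, where $M=1+\|g\|_{H^s}$.

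Let $\Phi_j$ denote $\Phi$ for the first $j$ actions. Then
$$\Phi_j=y_j+F_j(\Phi_{j-1}-y_j),\qquad F_j(u)=\log\Big(\frac{j-1}je^u+\frac1j\Big).$$
Each $F_j$ satisfies the hypotheses of (F5). By induction, $\|\Phi\circ g\|_{H^{s-\epsilon}}\lesssim M$ for each fixed $\epsilon\in(0,s)$.

The first two derivatives of $\Phi$ are bounded, so
$$|\Delta^2_{t,i}(\Phi\circ g)|\lesssim|\Delta^2_{t,i}g|+|\Delta^1_{t,i}g|^2.$$
Choose $\eta$ with $s/2<\eta<\min\{1,s-d/4\}$, which is possible because $d/2<s<2$. Sobolev embedding gives $\|\Delta^1_{t,i}g\|_{L^4}\lesssim t^\eta M$. Splitting the integral in $N_2$ at $t_0\le1$ yields
$$N_2(\Phi\circ g)\lesssim M^2+t_0^{4\eta-2s}M^4+t_0^{-2\epsilon}M^2 .$$
Take $t_0=M^{-4/(4\eta-2s)}$, and fix $\epsilon$ so small that $4\epsilon/(4\eta-2s)\le m-1$. The right side is then $\lesssim M^{2m}$. ∎

## B Convergence Rates for Multilevel POWR

### B.1 Proof of Proposition 2

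The identity $\frac{\sigma}{\sigma+\lambda}=\int_0^\sigma\frac{\lambda\,dy}{(y+\lambda)^2}$ and the reproducing property give
$$\frac{\mathcal E(\lambda)}2\le\mathcal N(\lambda)\le\int_0^\infty\frac{\lambda\,\mathcal E(y)}{(y+\lambda)^2}\,dy,\qquad \mathcal N(\lambda)=\sup_{g\ne0}\frac{\|g\|_\infty^2}{\|g\|^2_{L^2(\rho)}+\lambda\|g\|^2_{\mathcal G}}.\tag{B.1}$$
In particular $\mathcal N(\lambda)\le\sup_z\|\psi(z)\|^2/\lambda$. So $1$ is admissible and (ii) holds for $\mu=1$. For $\mu<1$, part (ii) follows from the integral in (B.1).

For small $\lambda$, let $\ell=\lambda^{1/(2s)}$. The set $\mathcal X$ contains $\gtrsim\ell^{-d}$ disjoint cubes of side $\ell$, so one of them has mass $\lesssim\ell^d$ under the state marginal of $\rho$. A rescaled smooth bump of height one in this cube has squared Sobolev norm $\lesssim\ell^{d-2s}$. Hence $\mathcal N(\lambda)\gtrsim\lambda^{-d/(2s)}$. Together with (ii), this completes (i).

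For (iii), let $\mu=d/(2s)$. The Gagliardo–Nirenberg inequality and the hypothesis on $\rho$ give $\|g\|_\infty\lesssim\|g\|_{L^2(\rho)}^{1-\mu}\|g\|_{\mathcal G}^\mu$. By Young's inequality and (B.1), $\mathcal N(\lambda)\lesssim\lambda^{-\mu}$, so $\mu$ is admissible. Splitting the integral in (B.1) at $\epsilon\lambda$ gives, for small $\lambda$,
$$c\lambda^{-\mu}\le\mathcal N(\lambda)\le\frac{A\epsilon^{1-\mu}}{1-\mu}\lambda^{-\mu}+\mathcal E(\epsilon\lambda).$$
A small fixed $\epsilon$ yields the lower bound on $\mathcal E$. ∎

### B.2 Proof of Lemma 3

We use the following consequence of the operator Bernstein inequality ([21, Thm. 7.7.1]; see [22] for Hilbert spaces). Suppose $X_i$ are i.i.d., with $\|X_i\|^2\le N$, $N\ge1$ and $\Sigma=\mathbb E[X_i\otimes X_i]\preceq\mathsf{Id}$. Then, for an absolute constant $c_0$,
$$\mathbb P\Big(\Big\|\frac1n\sum_iX_i\otimes X_i-\Sigma\Big\|>\frac12\Big)\le c_0Ne^{-n/(c_0N)}.$$

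Set $(\tilde C,\tilde f)=(C_\rho,f)$ if $\beta\le1/2$, and $(\tilde C,\tilde f)=(C_\rho^b,C_\rho^{-\beta}f)$ otherwise. Then $\tilde C$ is the covariance of $\tilde\psi$, and $f=\langle\tilde f,\tilde\psi(\cdot)\rangle$. In both cases,
$$\|(\tilde C+\tilde\lambda)^{-1/2}\tilde\psi(z)\|^2\le N,\qquad\tilde\lambda\|(\tilde C+\tilde\lambda)^{-1/2}\tilde f\|\le\lambda^{b/2}\|f\|_\beta .\tag{B.2}$$
For $\beta>1/2$, the first bound uses $\frac{y^b}{1+y^b}\le\frac{2y}{1+y}$. For $\beta\le1/2$, the second uses $\sigma^\beta(\sigma+\lambda)^{-1/2}\le\lambda^{\beta-1/2}$. The remaining two cases are immediate.

Apply the Bernstein bound to $X_i=(\tilde C+\tilde\lambda)^{-1/2}\tilde\psi(z_i)$. Outside an event of probability at most $ne^{-\iota}$, which depends only on the $z_i$, we have $\tilde C_n+\tilde\lambda\succeq\frac12(\tilde C+\tilde\lambda)$.

Let $w_i$ be the coefficient of $y_i$ in (3). Then
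$$\hat f(z)-f(z)=-\tilde\lambda\big\langle\tilde\psi(z),(\tilde C_n+\tilde\lambda)^{-1}\tilde f\big\rangle+\sum_iw_i\big(y_i-f(z_i)\big).$$
By Cauchy–Schwarz and (B.2), the first term is at most $2\sqrt N\lambda^{b/2}\|f\|_\beta$ in absolute value. Also,
$$\sum_iw_i^2\le\frac1n\|(\tilde C_n+\tilde\lambda)^{-1/2}\tilde\psi(z)\|^2\le\frac{2N}n.$$
Conditionally on the $z_i$, Hoeffding's inequality bounds the second term by $2Y\sqrt{N\iota/n}$ with probability at least $1-2e^{-\iota}$. A union bound over $\mathcal Z$ concludes the proof. ∎

### B.3 Proof of Lemma 5

**Size of the labels.** The derivative of $h\mapsto h\Phi(y/h)$ is the entropy of $\operatorname{softmax}(y/h)$ minus $\log|\mathcal A|$. Its absolute value is therefore at most $\log|\mathcal A|$.

Let $D=(1+\log|\mathcal A|)/(\zeta-\gamma)\ge1$. The labels at level $0$ are bounded by $D$. Suppose that those at level $i<t$ are bounded by $Dh_i$. Then $\|f_i\|_\infty\le Dh_i$, and (6) gives $\|g_i\|_\infty\le(D+1)h_i$. Hence
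$$\gamma\|v_{i+1}-v_i\|_\infty\le\gamma(D+1+\log|\mathcal A|)h_i\le Dh_{i+1},$$
which proves the first claim by induction.

**Regularity.** Hölder's inequality in the eigenbasis of $C_\rho$ gives
$$\|f\|_{\mathcal G}\le\|f\|_\beta^{1/b}\|f\|_{L^2(\rho)}^{1-1/b}\le\|f\|_\beta^{1/b}\|f\|_\infty^{1-1/b}.\tag{B.3}$$
We prove $\|f_t\|_\beta\le Lh_t^{1-m}$ by induction. In the rest of this proof, implicit constants do not depend on $L$ or $t$. The case $t=0$ holds if $L\ge\max\{1,B\}$.

Assume the bound for all $i<t$. By (6), (B.3) and (4),
$$\|g_i\|_{\mathcal G}\lesssim L^{1/b}h_i^{1-m/b}\le L^{1/b}h_i^{1-m},\qquad\|g_i\|_\star\lesssim L^{\theta/m}h_i^{1-\theta}.$$
Since $m>1$ and $\theta<1$, summing the geometric series gives, for every $j\le t$,
$$\|q_j\|_{\mathcal G}\lesssim L^{1/b}h_j^{1-m},\qquad\|q_j\|_\star\lesssim L^{\theta/m}.$$
By (5), $\|v_j\|_{\mathcal H}\lesssim(L^{1/b}+L^\theta)h_j^{1-m}$. Assumption 1 now yields
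$$\|f_t\|_\beta\le B(\|v_t\|_{\mathcal H}+\|v_{t-1}\|_{\mathcal H})\le c\,(L^{1/b}+L^\theta)\,h_t^{1-m}.$$
Both $1/b$ and $\theta$ are less than one, so we can fix $L$ with $c(L^{1/b}+L^\theta)\le L$. This closes the induction. The bound on $\|f_t\|_{\mathcal G}$ follows from (B.3). ∎

### B.4 Proof of Theorem 6

Write $\varepsilon=(\iota/n)^{\alpha_0}$. We have $0<\alpha_0<1/2$ and $T_n\lesssim\log n$. If the algorithm returns the uniform policy, then $\iota/n\gtrsim1$, and the claim follows from $0\le v_*-v_{\hat\pi}\le(1-\gamma)^{-1}$.

Otherwise $\varepsilon\le1$ and $n_t\ge n/(8j_t^2)$. Since $\varepsilon h_S^{-\kappa}\le1/K_2$,
$$u_t\le3j_t\,\varepsilon\,h_t^{-\kappa}\le\frac3{K_2}\sup_{j\ge1}j\zeta^{\kappa j}.\tag{B.4}$$
By Proposition 2, fix $A'\ge1$ with $2\mathcal N(\lambda)\le A'\lambda^{-\mu}$, and put $K_1=2\sqrt{A'}(L+D)$. The argument below produces a constant $c_1\ge1$ that does not depend on $K_2$. By (B.4) we may choose $K_2$ so that, for all $t<S$,
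$$c_0A'u_t^2\le1\qquad\text{and}\qquad c_1u_t\le1.$$

**One level.** Condition on the earlier batches and suppose that (6) holds. Batch $t$ is then an i.i.d. regression sample for $f_t$. Since $u_t\le1$, we have $\lambda_t\le1$. Take $N=A'\lambda_t^{-\mu}\ge1$. The definitions give
$$N\iota/n_t=A'u_t^2,\qquad\lambda_t^{b/2}=h_t^m\sqrt{\iota/n_t}.$$
By Lemmas 3 and 5, except with probability $3n|\mathcal Z|e^{-\iota}$,
$$\max_{\mathcal Z}|\hat f_t-f_t|\le K_1h_tu_t.$$
On this event $f_t$ is feasible in Step 3, so $\|g_t\|_{\mathcal G}\le\|f_t\|_{\mathcal G}$. Passing from $\mathcal Z$ to $\Omega$,
$$\|g_t-f_t\|_\infty\le2K_1h_tu_t+2\|f_t\|_{\mathcal G}\,n^{-1/\mu}.$$
Lemma 5 gives $\|f_t\|_{\mathcal G}\lesssim h_t^{1-\kappa/\mu}$. The inequality $u_t\le1$ gives $h_t^{-\kappa}\le n^{1/2}$, and therefore
$$h_t^{-\kappa/\mu}n^{-1/\mu}\le n^{-1/(2\mu)}\le n^{-1/2}\le u_t.$$
Hence, for a constant $c_1$ independent of $K_2$,
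$$\|g_t-f_t\|_\infty\le c_1h_tu_t\le h_t.\tag{B.5}$$
Thus (6) extends to the next level. There are at most $n$ levels, so (B.5) holds at all of them with probability at least $1-3n^2|\mathcal Z|e^{-\iota}=1-e^{-\delta}$.

**The error of the policy.** The functions $f_t$ telescope:
$$q_S=r+\gamma\mathsf Tv_{S-1}+\sum_{t<S}(g_t-f_t).$$
Moreover,
$$\|v_{S-1}-\max_aq_S(\cdot,a)\|_\infty\le h_{S-1}\log|\mathcal A|+\|g_{S-1}\|_\infty\lesssim h_S.$$
The Bellman residual of $q_S$ is therefore $\lesssim h_S+\sum_th_tu_t$. By contraction, the same bound holds for $\|q_S-q_*\|_\infty$.

The softmax policy satisfies $\mathsf P_{\hat\pi}q_S\ge\max_aq_S(\cdot,a)-h_S\log|\mathcal A|$. By (1) and (B.4),
$$\|v_*-v_{\hat\pi}\|_\infty\le\frac{2\|q_S-q_*\|_\infty+h_S\log|\mathcal A|}{1-\gamma}\lesssim h_S+\varepsilon\sum_{t<S}j_th_t^{1-\kappa}.$$
We bound the last term in three cases.

- If $\kappa<1$, use $j_t\le t+1$. The term is $\lesssim\varepsilon$.
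- If $\kappa=1$, it is $\lesssim\varepsilon\log^2n$.
- If $\kappa>1$, use $j_t\le S-t$. It is $\lesssim\varepsilon h_S^{1-\kappa}\le h_S$.

By maximality of $T_n$, we have $h_S\lesssim\zeta^T+\varepsilon^{1/\kappa}$. The theorem follows from (7) and $\iota\lesssim\delta+\log n$. ∎

## C Minimax Lower Bounds

The operator $C_\rho$ is block diagonal over the actions. We may therefore take each eigenfunction to be supported on a single action. The range of $C_\rho^\beta$ is a direct sum of dense subspaces $\mathcal H_a\subset\mathcal H$. Each contains the constants, because $\|\mathbf 1\|_\beta<\infty$. Write $\xi(f)=\int f\,d\xi$ and $w_+=\max\{w,0\}$.

### C.1 Measures that Detect a Kink

**Lemma C.1.** *There are $c,C,\bar h>0$ with the following property. For every $(x_0,a_0)\in\Omega$ there is $w\in\mathcal H_{a_0}$ with*
$$w(x_0)=0,\qquad\|w\|_\infty\le1/2,\qquad\|w\,\mathbf 1_{\{a=a_0\}}\|_\beta\le C.$$
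*For $h=\bar h$, and for every $h\in(0,\bar h]$ if $s>3/2$, there are probability measures $\xi^+,\xi^-$ on $\mathcal X$ such that $\xi=(\xi^+-\xi^-)/2$ satisfies*
$$\xi(w_+)\ge ch,\qquad|\xi(f)|\le Ch^{s-1/2}\|f\|_{\mathcal H}\quad(f\in\mathcal H).$$

*Proof.* Fix two disjoint closed cubes $Q_1,Q_2$ in the interior of $\mathcal X$. Choose a smooth $\bar w_i$ supported in $Q_i$, with $\|\bar w_i\|_\infty\le1/4$, that equals the centered first coordinate on a concentric cube of half-side $\ell\le1/4$. For a small $\epsilon_0$, fix $w_{i,a}\in\mathcal H_a$ with $\|w_{i,a}-\bar w_i\|_{\mathcal H}\le\epsilon_0$.

Given $(x_0,a_0)$, choose $i$ with $x_0\notin Q_i$ and set $w=w_{i,a_0}-w_{i,a_0}(x_0)$. Since $\bar w_i(x_0)=0$, we have $\|w-\bar w_i\|_{\mathcal H}\lesssim\epsilon_0$. For small $\epsilon_0$ this gives $\|w-\bar w_i\|_\infty\le\ell/4$. Only finitely many functions $w_{i,a}$ are involved, so the first three claims hold.

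Translate the smaller cube to $[-\ell,\ell]^d$. If $s\le3/2$, take $\bar h=1$ and let $\xi^\pm$ be the point masses at $(\pm\ell,0,\dots,0)$. Then $\xi(w_+)\ge3\ell/8$, and the bound on $\xi(f)$ is the Sobolev embedding.

Now let $s>3/2$, and write $x=(x_1,y)$. For every $f\in\mathcal H$,
$$\int\|\mathsf Ef(\cdot,y)\|^2_{H^s(\mathbb R)}\,dy\lesssim\|f\|_{\mathcal H}^2.\tag{C.1}$$
Apply this to $w-\bar w_i$, and use Chebyshev's inequality and the embedding $H^s(\mathbb R)\subset C^1_b(\mathbb R)$. For small $\epsilon_0$ we obtain a Borel set $G\subset[-\ell,\ell]^{d-1}$, of at least half the volume, such that $\partial_1w(\cdot,y)\ge1/2$ on $[-\ell,\ell]$ for all $y\in G$. If $d=1$, the variable $y$ and the averages over $G$ are omitted.

For $y\in G$, the function $w(\cdot,y)$ has a unique zero $\varpi(y)$ in $[-\ell,\ell]$, and $|\varpi(y)|\le\ell/4$. Uniqueness and the continuity of $w$ make $\varpi$ continuous on $G$. With $k$ as in Appendix A and $h\le\bar h=\ell/(2k)$, define
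$$\xi(f)=\frac{2^{-k}}{|G|}\int_G(\Delta^k_{h,1}f)\big(\varpi(y)-(k-1)h,\,y\big)\,dy .$$
All nodes of this difference lie in the cube. Its positive coefficients sum to $2^{k-1}$ and its negative coefficients to $-2^{k-1}$, so $\xi$ has the required form.

The function $w_+$ vanishes at every node except the last, where it is at least $h/2$ and the coefficient is $1$. Thus $\xi(w_+)\ge2^{-k-1}h$.

Finally, for $F\in H^s(\mathbb R)$, Fourier inversion and Cauchy–Schwarz give
$$\|\Delta_h^kF\|_\infty^2\lesssim\|F\|_{H^s}^2\int_{\mathbb R}|e^{ih\omega}-1|^{2k}|\omega|^{-2s}\,d\omega\lesssim h^{2s-1}\|F\|^2_{H^s}.$$
Averaging over $G$ and using (C.1) proves the last claim. ∎

### C.2 Proof of Theorem 7

We use Le Cam's two-point method. Fix $c_2>0$, and consider any $\lambda\le1$ with $\mathcal E(\lambda)\ge c_2\lambda^{-\mu}$. Let $z_0=(x_0,a_0)$ attain the maximum in $\mathcal E(\lambda)$. For $0<\epsilon\le1/2$, put
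$$g=\frac{\epsilon}{\mathcal E(\lambda)}\sum_{\sigma_i\ge\lambda}e_i(z_0)\,e_i .$$
This function vanishes on actions other than $a_0$. Cauchy–Schwarz and orthogonality give
$$\|g\|_\infty=g(z_0)=\epsilon,\qquad\|g\|^2_{L^2(\rho)}=\frac{\epsilon^2}{\mathcal E(\lambda)},\qquad\|g\|_\beta^2\le\frac{\epsilon^2\lambda^{-b}}{\mathcal E(\lambda)}.$$

**Two MDPs.** Take $w$ and $\xi^\pm$ from Lemma C.1. Both MDPs have reward $r=\frac12+w\,\mathbf 1_{\{a=a_0\}}$, and their transitions are
$$\tau_\pm(\cdot|z)=\frac{1\pm g(z)}2\,\xi^++\frac{1\mp g(z)}2\,\xi^- .$$
With $\bar\xi=(\xi^++\xi^-)/2$, their transfer operators are $\mathsf T_\pm f=\bar\xi(f)\mathbf 1\pm\xi(f)g$. We will choose the parameters so that
$$\epsilon^2\lambda^{-b}(h/\bar h)^{2s-1}\le\mathcal E(\lambda),\qquad 8n\epsilon^2\le\mathcal E(\lambda).\tag{C.2}$$
By the first inequality and Lemma C.1, both MDPs lie in $\mathcal M_{B_0}$, for a constant $B_0$ depending only on $\mathcal X,\mathcal H,\mathcal A,\rho,\beta$.

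They also satisfy the condition of [1]. Indeed, the multiplication map $\mathcal H\otimes\mathcal H\to\mathcal H$ is bounded. After extension to $\mathbb R^d$, this follows from Cauchy–Schwarz in Fourier variables and the inequality $V*V\lesssim V$ for $V(\omega)=(1+|\omega|^2)^{-s}$, $s>d/2$. Composing this map with $C_\rho^{-\beta}\mathsf T_\pm$ gives an operator of rank at most two and bounded norm. Its Hilbert–Schmidt norm is therefore bounded.

**Separation.** In each MDP, let $\Gamma=\xi(v_*)$. The Bellman equation reads $q_*=r+\gamma\bar\xi(v_*)\pm\gamma\Gamma g$. Hence
$$v_*=\text{constant}+\big(w\pm\gamma\Gamma g(\cdot,a_0)\big)_+ .$$
Since $\xi(\mathbf 1)=0$, $|\xi(f)|\le\|f\|_\infty$ and $\|g\|_\infty\le1/2$, we get $|\Gamma-\xi(w_+)|\le|\Gamma|/2$. It follows that $\Gamma\ge\frac23\xi(w_+)\gtrsim h$.

Because $w(x_0)=0$, for every $a\ne a_0$,
$$q_*(x_0,a_0)-q_*(x_0,a)=\pm\gamma\Gamma\epsilon .$$
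Take $\nu=\delta_{x_0}$. By (1), any policy $\pi$ loses $\gtrsim\epsilon h\,(1-\pi(a_0|x_0))$ under $\tau_+$, and $\gtrsim\epsilon h\,\pi(a_0|x_0)$ under $\tau_-$.

**Indistinguishability.** The rewards agree in the two MDPs. A transition can be generated by a Bernoulli choice between $\xi^+$ and $\xi^-$. By the data processing inequality and (C.2), the divergence between the laws of the two datasets is at most
$$n\int g\log\frac{1+g}{1-g}\,d\rho\le4n\|g\|_{L^2(\rho)}^2\le\frac12 .$$
Pinsker's inequality bounds their total variation distance by $1/2$. Thus, for every algorithm,
$$\mathbb E_+[1-\hat\pi(a_0|x_0)]+\mathbb E_-[\hat\pi(a_0|x_0)]\ge\tfrac12,$$
and so $\mathfrak R_n\gtrsim\epsilon h$.

**Choice of the parameters.** Let $c_3=\min\{1/2,\sqrt{c_2/8}\}$. Each of the following choices satisfies (C.2).

- If $\mu(2s-1)\le2b$, take $h=\bar h$, $\epsilon=c_3\lambda^{(b-\mu)/2}$ and any $n\le\lambda^{-b}$. Then $\mathfrak R_n\gtrsim\lambda^{(b-\mu)/2}$.
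- If $\mu(2s-1)>2b$, then $s>3/2$. Take $h=\bar h\lambda^{(b-\mu)/(2s-1)}$, $\epsilon=c_3$ and any $n\le\lambda^{-\mu}$. Then $\mathfrak R_n\gtrsim\lambda^{(b-\mu)/(2s-1)}$.

Under the $\liminf$ hypothesis, all small $\lambda$ are available for a suitable $c_2$. We set $\lambda=n^{-1/b}$ or $\lambda=n^{-1/\mu}$, respectively. Under the $\limsup$ hypothesis, a sequence $\lambda\to0$ is available, and we set $n=\lfloor\lambda^{-b}\rfloor$ or $n=\lfloor\lambda^{-\mu}\rfloor$. In every case $\mathfrak R_n\gtrsim n^{-\alpha(\mu)}$. ∎

### C.3 Proof of Corollary 8

Apply Theorem 6 with $T=n$ and $\delta=\log n$. The failure event contributes at most $1/(n(1-\gamma))$ to the expected loss. Hence, for every admissible $\mu$, we have $\mathfrak R_n\lesssim(\log n/n)^{\alpha(\mu)}$, with the extra factor $\log^2n$ in the boundary case.

If $0<\mu<\mu_\rho$, then $\lambda^\mu\mathcal E(\lambda)$ is unbounded as $\lambda\to0$. Theorem 7 then excludes every exponent larger than $\alpha(\mu)$. Letting $\mu$ tend to $\mu_\rho$ in the two bounds and using the continuity of $\alpha(\cdot)$ proves the first claim.

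The second claim follows from Proposition 2(iii) and Theorems 6 and 7 with $\mu=d/(2s)$. ∎
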